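\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{2pt}
\setlength{\parsep}{0pt}\setlength{\leftmargin}{+\parindent}
\setlength{\itemindent}{-\parindent}}}{\end{list}}

\title{Selecting the best system: an elementary proof of the negative result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a policy that samples adaptively from several populations and must name the one with the largest mean, erring with probability at most $\delta<1/2$. Glynn and Juneja showed that on a KL right dense class of distributions such a policy draws infinitely many samples from an inferior population in expectation. They also showed that $O(\log(1/\delta))$ samples do not suffice even when the guarantee is required only as $\delta\to0$. We give a short, self-contained proof of both statements. It applies $\log y\le y-1$ once, to a likelihood ratio built from a fixed number of independent samples. Wald's identity, the chain rule, the data-processing and Pinsker inequalities, and the law of large numbers are not needed. The same lines yield stronger conclusions, in probability rather than in expectation.
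\end{abstract}

\section{Introduction}

Suppose that $d$ populations have unknown distributions in a known class ${\cal L}$, and that we wish to find the one with the largest mean by sampling. For distributions on a known bounded interval, order $\log(1/\delta)$ samples bring the probability of false selection, $P(FS)$, below $\delta$. Glynn and Juneja (2015, Theorem 1 of the revised version) proved that this fails whenever a perturbation that is arbitrarily small in Kullback-Leibler (KL) distance can raise a mean arbitrarily far without leaving ${\cal L}$. Their theorem has two parts, one for a fixed $\delta$ and one for guarantees that hold as $\delta\to0$. In this paper we derive both from one elementary inequality, which we prove from first principles.

\subsection{Brief literature review}

\subsubsection{Stochastic multi-armed bandits}

Glynn and Juneja deduce their theorem from Lemma 1 of Kaufmann, Capp\'e and Garivier (2016), and that lemma carries the work. Its proof changes measure on the sigma-algebra of a stopping time, applies the conditional Jensen inequality on an event and on its complement, and evaluates the stopped log-likelihood ratio by Wald's identity. Garivier, M\'enard and Stoltz (2019) obtain inequalities of this kind from the chain rule along the adaptive history and the data-processing inequality. Agrawal, Juneja and Glynn (2020, Theorem 3) prove the fixed-$\delta$ part by that route. See Degenne and Serr\'e (2026) for a sharper inequality of the same type.

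An older method, due to Lai and Robbins (1985), restricts attention to paths on which one arm is sampled few times and the likelihood ratio is moderate. See also Mannor and Tsitsiklis (2004) and Garivier and Kaufmann (2021, Lemma 3). It needs a separate limit theorem or deviation bound for the discarded paths. Glynn and Juneja report following these ideas in the earlier version of their paper.

\subsubsection{Hypothesis testing}

Bahadur and Savage (1956) showed that useful tests for a mean do not exist over broad classes, because distributions close in total variation can have very different means. Ram and Ramdas (2026, Proposition 3.2) show that a sequential test has power at most its level when the infimum KL distance to the null is zero. They fix the horizon and use additivity of the KL distance and Pinsker's inequality. This is the closest short argument known to us, and it adapts to the fixed-$\delta$ part of the theorem. Closeness in total variation does not, however, imply the asymptotic part (Example~\ref{ex:tv}). Almost sure lower bounds for a single stream of samples appear in Agrawal, Ram and Ramdas (2025).

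\subsection{Observations}

The event that a policy rejects population 2 after sampling it at most $n$ times depends on that population only through its first $n$ samples. If no other population is perturbed, the relevant likelihood ratio is a product of exactly $n$ independent factors, whatever the sampling and stopping rules. We take this device from Lai and Robbins (1985).

Nothing needs to be known about the fluctuations of this product, since the inequality $\log y\le y-1$ lets us work with the mean of its logarithm alone. This step is the textbook proof of Gibbs' inequality with a weight inserted, and corresponds to the variational bound on the KL distance used by Nguyen, Wainwright and Jordan (2010).

\subsection{Our contributions}

Both ingredients are classical. {\bf Our contribution is to show that together they prove the whole theorem}. The first removes the stopping-time analysis of the usual proof. The second removes the deviation estimate of the older method, and gives a bound that is linear in the two probabilities involved, so that no binary entropy function has to be estimated.

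The proof covers every KL right dense class, any number of populations and randomized policies, and it does not need mutual absolute continuity. It also gives the exact largest probability with which a policy with error at most $\delta$ can ever stop.

\subsection{Roadmap}

Section 2 sets up the problem, and Section~\ref{sec:lower} contains the entire proof. Section~\ref{sec:general} discusses extensions, and Section 3 concludes. The appendix proves two side results, neither of which is used in the proof of the theorem.

\section{The negative result}

Let ${\cal L}$ be a class of distributions on $\mathbb{R}$ with finite means, and write $\mu_G$ for the mean of $G$. An {\em instance} is a vector $(F_1,\ldots,F_d)\in{\cal L}^d$, $d\ge2$. Under it, the samples $(X_{i,j}: i\le d,\ j\ge1)$ are independent and $X_{i,j}$ has distribution $F_i$.

At each stage a policy uses what it has seen either to stop or to choose a population $i$, whose next unread sample it then observes. It may also use an independent random seed $U$, whose law is the same in all instances. Let
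\begin{itemize}
\item $\tau$ be the stage at which it stops,
\item $N_i(\tau)$ be the number of samples it has then read from population $i$,
\item $J$ be the population it selects,
\item $FS$ be the event that it stops and $F_J$ does not have the largest mean.
\end{itemize}
Following Glynn and Juneja, we take $\tau$ to be almost surely finite. Proposition~\ref{prop:stop} drops this convention. Fix $\epsilon>0$, and call an instance {\em separated} if one mean exceeds all the others by more than $\epsilon$.

\begin{definition}
A policy is ${\cal P}(\epsilon,\delta)$ if $P(FS)\le\delta$ in every separated instance.
\end{definition}

\begin{definition}
A policy indexed by $\delta\in(0,1)$ is ${\cal P}_a(\epsilon)$ if $\limsup_{\delta\to0}P(FS)/\delta\le1$ in every separated instance. No uniformity over instances is required.
\end{definition}

The KL distance is $H(G|\tilde G)=\int\log(dG/d\tilde G)\,dG$ if $G\ll\tilde G$, and is infinite otherwise. When it is finite, $\log(dG/d\tilde G)$ is $G$-integrable, because $x\log x$ is bounded below.

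\subsection{Lower bounds}\label{sec:lower}

Let $P$ be the probability measure of an instance with $F_1=F$ and $F_2=G$. Let $\tilde P$ be that of the instance in which population 2 has distribution $\tilde G$ and the others are unchanged. For an integer $n\ge0$, put
\[
A_n=\{\tau<\infty,\ J\ne2,\ N_2(\tau)\le n\}.
\]

\begin{lemma}\label{lem:key}
If $H(G|\tilde G)<\infty$, then for every policy and every $s>0$,
\begin{equation}\label{eq:key}
P(A_n)\log(1+s)\ \le\ s\,\tilde P(A_n)+n\,H(G|\tilde G).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:key}:}
Run the policy, but abandon the run if it asks for $X_{2,n+1}$. Then $A_n$ is the event that this run ends with a selection other than 2. Hence $A_n$ lies in the sigma-algebra generated by $X_{2,1},\ldots,X_{2,n}$, the samples of the other populations, and $U$. By independence, on this sigma-algebra $P$ has density
\[
L=\prod_{j=1}^n\frac{dG}{d\tilde G}(X_{2,j})
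\]
with respect to $\tilde P$. In particular $P(L>0)=1$, and $Y=(1+sI(A_n))/L$ satisfies
\begin{align*}
E_P\log Y&=P(A_n)\log(1+s)-nH(G|\tilde G),\\
E_PY&=E_{\tilde P}\big[(1+sI(A_n))\,I(L>0)\big]\le1+s\tilde P(A_n).
\end{align*}
Now take expectations in $\log Y\le Y-1$. $\Box$

\begin{definition}
The class ${\cal L}$ is KL right dense if for all $G\in{\cal L}$, $\alpha>0$ and $\beta>\mu_G$, some $\tilde G\in{\cal L}$ has $H(G|\tilde G)\le\alpha$ and $\mu_{\tilde G}\ge\beta$.
\end{definition}

\begin{theorem}[Glynn and Juneja]\label{thm:main}
Let ${\cal L}$ be KL right dense, and let $P$ correspond to a separated instance in which population 1 is best. Every ${\cal P}(\epsilon,\delta)$ policy with $\delta\in(0,1/2)$ satisfies
\begin{equation}\label{eq:fixed}
E_PN_2(\tau)=\infty,
\end{equation}
and every ${\cal P}_a(\epsilon)$ policy satisfies
\begin{equation}\label{eq:asym}
\liminf_{\delta\to0}\frac{E_PN_2(\tau)}{\log(1/\delta)}=\infty.
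\end{equation}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
By hypothesis we can choose $\tilde G\in{\cal L}$ with $\mu_{\tilde G}>\mu_F+\epsilon$ and with $H=H(G|\tilde G)$ as small as we like. Both instances are then separated, and population 2 is the right answer under $\tilde P$ and a wrong one under $P$. Thus
\begin{equation}\label{eq:errors}
\tilde P(A_n)\le\tilde P(FS),\qquad P(N_2(\tau)\le n)\le P(A_n)+P(FS).
\end{equation}

For a ${\cal P}(\epsilon,\delta)$ policy, (\ref{eq:key}) gives $P(A_n)\log(1+s)\le s\delta+nH$. Let $H\to0$, divide by $s$ and let $s\to0$ to get
\begin{equation}\label{eq:delta}
P(A_n)\le\delta.
\end{equation}
By (\ref{eq:errors}), $E_PN_2(\tau)\ge nP(N_2(\tau)>n)\ge n(1-2\delta)$ for every $n$, which proves (\ref{eq:fixed}).

For a ${\cal P}_a(\epsilon)$ policy, fix $c>0$ and $\tilde G$, and take $s=1/\delta$ and $n=\lfloor c\log(1/\delta)\rfloor$. Since $\log(1+s)\ge\log(1/\delta)$, (\ref{eq:key}) and (\ref{eq:errors}) give
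\[
P\big(N_2(\tau)\le c\log(1/\delta)\big)\ \le\ P(FS)+\frac{\tilde P(FS)}{\delta\log(1/\delta)}+cH.
\]
The first two terms on the right vanish as $\delta\to0$. So the upper limit of the left side is at most $cH$, and as $H$ can be taken arbitrarily small,
\begin{equation}\label{eq:prob}
\lim_{\delta\to0}P\big(N_2(\tau)>c\log(1/\delta)\big)=1.
\end{equation}
The lower limit in (\ref{eq:asym}) is therefore at least $c$, for every $c$. $\Box$

\begin{remark}{\em
Equation (\ref{eq:prob}) is stronger than (\ref{eq:asym}). It says that $N_2(\tau)/\log(1/\delta)\to\infty$ in probability, so typical runs are long. By relabelling, all the conclusions hold for every inferior population.}
\end{remark}

For completeness we also record why the standard examples satisfy the hypothesis.

\begin{lemma}[Glynn and Juneja]\label{lem:dense}
Among the distributions whose support is unbounded above, the following classes are KL right dense: those whose moment generating function is finite near zero, and, for each $p\ge1$, those with a finite absolute moment of order $p$.
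\end{lemma}

\subsection{More general setting}\label{sec:general}

Means entered the proof only in deciding which answer is correct. Theorem~\ref{thm:main} therefore holds, with the same proof, for samples in any measurable space and populations ranked by any real functional $h$, such as a quantile. All that is needed is
\begin{equation}\label{eq:local}
\inf\{H(G|\tilde G):\ \tilde G\in{\cal L},\ h(\tilde G)>h(F)+\epsilon\}=0.
\end{equation}

Next, the bound $P(N_2(\tau)\le n)\le2\delta<1$, valid for all $n$, shows that the requirements in the first part of the theorem are in fact incompatible with almost sure termination. It is then natural to admit policies that may run forever, and not to count such a run as an error. These too take infinitely many samples in expectation, for a precise reason.

\begin{proposition}\label{prop:stop}
Let ${\cal L}$ be KL right dense and $0<\delta<1-1/d$. In every instance with $d$ populations, a ${\cal P}(\epsilon,\delta)$ policy that is allowed not to stop satisfies
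\[
P(\tau<\infty)\le\frac{d\,\delta}{d-1}<1.
\]
Some randomized ${\cal P}(\epsilon,\delta)$ policy attains this bound.
\end{proposition}

Finally, one might hope to avoid logarithms altogether by using only closeness in total variation, in the manner of Bahadur and Savage. The following example shows that (\ref{eq:asym}) becomes false if total variation replaces $H$ in (\ref{eq:local}).

\begin{example}\label{ex:tv}{\em
Take $\epsilon=1$. Let $F$ be the point mass at $7/2$, and let $G$ put mass $2^{-k}$ on each integer $k\ge1$, so that $\mu_G=2$. Form $G_k$ from $G$ by moving the atom at $k$ to $4^k+1/2$. Then $G_k$ is within $2^{-k}$ of $G$ in total variation, and $\mu_{G_k}\ge2^k$. Let ${\cal L}=\{F,G,G_1,G_2,\ldots\}$.

Sample each population until either a non-integer appears or all of $1,\ldots,K$ have appeared. In the first case the value seen identifies the distribution. In the second case declare it to be $G$. Then select a population whose declared distribution has the largest mean.

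This policy stops almost surely, and can misidentify only a $G_k$ with $k>K$. If $K=K(\delta)\to\infty$ as $\delta\to0$, then in each fixed instance $P(FS)=0$ for all small $\delta$, so the policy is ${\cal P}_a(\epsilon)$. In the instance $(F,G)$, however, the expected wait for the value $k$ is $2^k$, so
\[
E_PN_2(\tau)\le\sum_{k=1}^K2^k<2^{K+1}.
\]
This is $o(\log(1/\delta))$ when $K(\delta)$ grows slowly enough.}
\end{example}

\section{Conclusions}

We proved both parts of the negative result of Glynn and Juneja from the single inequality (\ref{eq:key}). Letting $s\to0$ gives the part for fixed $\delta$, and taking $s=1/\delta$ gives the asymptotic part. The inequality of Kaufmann, Capp\'e and Garivier remains the better tool for sharp constants when the infimum in (\ref{eq:local}) is positive. When that infimum is zero, constants do not matter, and a computation with a fixed number of samples is enough.

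\section{Appendix: Proofs}

\noindent{\bf Proof of Lemma~\ref{lem:dense}:}
We use the perturbation of Glynn and Juneja, written as a mixture. Given $G$ in the class, $\alpha>0$ and $b\in\mathbb{R}$, let
\[
\tilde G=e^{-\alpha}G+(1-e^{-\alpha})\,G\big(\,\cdot\mid(b,\infty)\big).
\]
The density $d\tilde G/dG$ is bounded above and is at least $e^{-\alpha}$. So $\tilde G$ has the same support as $G$, stays in the class, and satisfies $H(G|\tilde G)\le\alpha$. Its mean is at least $e^{-\alpha}\mu_G+(1-e^{-\alpha})b$, which exceeds any given $\beta$ for large $b$. $\Box$

\vspace{0.1in}

\noindent{\bf Proof of Proposition~\ref{prop:stop}:}
The derivation of (\ref{eq:delta}) used neither termination nor the guarantee under $P$. It applies in any instance once $\mu_{\tilde G}$ is taken larger than $\max_i\mu_{F_i}+\epsilon$. Letting $n\to\infty$ gives $P(\tau<\infty,\ J\ne2)\le\delta$, and the same holds with any index $i$ in place of 2. Hence
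\[
(d-1)P(\tau<\infty)=\sum_{i=1}^dP(\tau<\infty,\ J\ne i)\le d\,\delta.
\]
For equality, consider the policy that with probability $d\delta/(d-1)$ stops at once and selects uniformly at random, and otherwise samples forever. It has $P(FS)=\delta$ in every separated instance. $\Box$

\section*{REFERENCES}
\begin{hangref}

\item Agrawal, S., Juneja, S., and Glynn, P. 2020. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In {\em Algorithmic Learning Theory}. Updated version, arXiv:1908.09094.

\item Agrawal, S., Ram, A., and Ramdas, A. 2025. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952, revised 2026.

\item Bahadur, R. R., and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. {\em The Annals of Mathematical Statistics}, 27(4), 1115-1122.

\item Degenne, R., and Serr\'e, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

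\item Garivier, A., and Kaufmann, E. 2021. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. {\em Sequential Analysis}, 40(1), 61-96. arXiv:1905.03495.

\item Garivier, A., M\'enard, P., and Stoltz, G. 2019. Explore first, exploit next: the true shape of regret in bandit problems. {\em Mathematics of Operations Research}, 44(2), 377-399.

\item Glynn, P., and Juneja, S. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564, revised version.

\item Kaufmann, E., Capp\'e, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. {\em Journal of Machine Learning Research}, 17(1), 1-42.

\item Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. {\em Advances in Applied Mathematics}, 6(1), 4-22.

\item Mannor, S., and Tsitsiklis, J. N. 2004. The sample complexity of exploration in the multi-armed bandit problem. {\em Journal of Machine Learning Research}, 5, 623-648.

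\item Nguyen, X., Wainwright, M. J., and Jordan, M. I. 2010. Estimating divergence functionals and the likelihood ratio by convex risk minimization. {\em IEEE Transactions on Information Theory}, 56(11), 5847-5861.

\item Ram, A., and Ramdas, A. 2026. Power-one sequential tests for ${\cal P}$ against ${\cal P}^c$. arXiv:2604.03218.

\end{hangref}

\end{document}
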